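# The Input Length of Boosting with Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prairie and Tan (2026) showed that boosting needs very few calls to a $\gamma$-advantage weak learner if the learner is run on an encoding of the target function. Their encoding, the XOR code, multiplies the input length $n$ by $\Omega(\log\frac1\gamma)$. Since there are approximately list-decodable codes with input length $n+O(\log\frac1\gamma)$, one might expect a better code to remove this cost.

We show that no encoding does so when the booster learns from random examples. Whatever closure property the concept class has, a black-box booster that reaches error $\varepsilon$ in $O(\log\frac1\varepsilon)$ calls needs inputs of length $\Omega(n\log\frac1\gamma)$. Any asymptotic improvement on the round complexity of AdaBoost needs length $(2-o(1))n$. For a single call, and for locally encodable list-decodable codes, the length of the XOR code is optimal down to the leading constant.

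The encodings may be arbitrary functions of the target's entire truth table. Our main step shows that an $m$-bit example produced from random data is nevertheless explained by at most about $m/n$ values of the target.

## 1 Introduction

A boosting algorithm turns a weak learner, whose hypotheses have accuracy $\frac12+\gamma$, into a learner with error $\varepsilon$. AdaBoost [FS97] does this with $O(\log(\frac1\varepsilon)/\gamma^2)$ calls, and Freund [Fre95] proved that no booster for general classes uses fewer. Prairie and Tan recently got around this bound. They run the weak learner on the product $f(x_1)\cdots f(x_k)$ in place of the target $f:\{0,1\}^n\to\{\pm1\}$.

**Theorem ([PT26]).** *A class closed under $O(\log\frac1\gamma)$-XOR can be boosted with $O(\log\frac1\varepsilon)$ calls on inputs of length $O(n\log\frac1\gamma)$. Under closure for $O(\log(\frac1\gamma)/\varepsilon)$-XOR, one call on inputs of length $O(n\log(\frac1\gamma)/\varepsilon)$ suffices.*

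The longer inputs are the price of the method. For a weak learner with running time $2^{\sqrt m}$ on $m$-bit inputs, this price can far exceed the saving in calls.

There is good reason to hope for a lower price. The theorem comes from a general reduction that accepts any locally encodable, approximately list-decodable code, and the rate of the XOR code is very poor. Derandomized XOR and direct product codes are much shorter [IW97, IJKW10]. The codes of Dikstein, Hopkins, Impagliazzo and Pitassi [DHIP26] have input length $n+O(\log\frac1\gamma)$ for $\varepsilon=0.01$ and $\gamma\le1/n$.

In this work, we prove that neither a different code nor a stronger closure assumption can lower the price. Throughout the introduction, $\gamma,\varepsilon\le\frac1{16}$, and $\frac1\gamma$, $\frac1\varepsilon$ and the numbers of calls and examples are all $2^{o(n)}$. Let
$$k^\star:=\frac{\ln(2\gamma)}{\ln(1-2\varepsilon)}=\Theta\!\left(\frac{\log(1/\gamma)}{\varepsilon}\right).$$

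> **Theorem 1** (see Theorem 4 for formal statement). Fix any closure property. Suppose a black-box booster learns every class with this property to error $\varepsilon$ from uniform random examples, using $T$ calls on inputs of length at most $m$.
>
> 1. If $T=1$, then $m\ge\lceil k^\star-\frac1n\rceil\,(n-o(n))$.
> 2. If $T\le c_0\,\gamma^{-2/k}\log\frac1\varepsilon$ for an integer $1\le k\le\log\frac1\gamma$, then $m\ge(k+1)(n-o(n))$. Here $c_0>0$ is an absolute constant.
>
> In particular, as $\gamma\to0$, making $O(\log\frac1\varepsilon)$ calls requires $m=\Omega(n\log\frac1\gamma)$, and making $o(\log(\frac1\varepsilon)/\gamma^2)$ calls requires $m\ge(2-o(1))n$.

Three comments on the statement are in order.

**Tightness.** With the XOR code, one call at length $\lceil k^\star+\frac1n\rceil n$ suffices, as do $O(\gamma^{-2/k}\log\frac1\varepsilon)$ calls at length $kn$ (Section 7). So the benefit of longer inputs comes in steps. For example, length $1.99n$ is asymptotically no better than length $n$.

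**Generality of the model.** The booster has unlimited running time and may submit any datasets it likes, including ones with guessed labels. We assume only that the closure of a single function has at most $2^{2^{o(n)}}$ members of input length at most $m$. By the VC lower bound and the Sauer–Shelah lemma, a larger class has no distribution-free weak learner with $2^{o(n)}$ samples. As in Freund's theorem, our weak learner is an oracle. Its sample complexity is polynomial, and we make no claim about its running time.

**Random examples are the obstacle.** A booster with membership queries can label the code of [DHIP26] directly. For $\gamma\le1/n$, it then reaches $99\%$ accuracy with one call at length $n+O(\log\frac1\gamma)$. Theorem 1 therefore separates the two kinds of access to the target.

### 1.1 The Rate of Locally Encodable Codes

Following [PT26], call a code *$\ell$-locally encodable* if a random labeled position of the codeword can be generated from $\ell$ random labeled positions of the message. For such codes we have a sharper bound with a shorter proof.

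> **Theorem 2** (see Theorem 3 for formal statement). Suppose a code maps $n$-bit functions to $m$-bit functions, is $\ell$-locally encodable, and is $\varepsilon$-approximately $(\frac12-\gamma,L)$ list-decodable with $\log L\le2^{o(n)}$. Then
> $$m\ge\lceil k^\star-\tfrac1n\rceil\,(n-\log\ell-o(n)).$$

For $\ell=2^{o(n)}$, messages of length $N=2^n$ thus need codewords of length $N^{(1-o(1))k^\star}$. The XOR code essentially attains this, so it cannot be derandomized in this model. The theorem also allows exponential $\ell$, and in Section 7 we give a code showing that the term $\log\ell$ cannot be dropped.

### 1.2 Other Related Work

**Lower bounds for boosting.** Freund's adversary [Fre95] answers calls with noisy copies of a random target. Lower bounds for parallel boosting [KL24, LWY24] arrange hypotheses in layers and return the first adequate one. We use both ideas. Those arguments treat calls labeled by the target itself, and the new difficulty here is to answer calls labeled by arbitrary encodings of it. Alon, Gonen, Hazan and Moran [AGHM21] evade Freund's bound in another way, by restricting the weak learner's hypotheses.

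**Hardness amplification.** Noise and random restrictions were used by Viola [Vio05] and by Lu, Tsai and Wu [LTW08] to rule out encoders of low complexity. Other lower bounds concern the queries made by the decoder [GSV18, DHIP26]. We restrict the complexity of neither. We know of no earlier lower bound on input length that exploits encoding from random examples.

**Spread sets and fixed coordinates.** Theorem 2 uses the spread lemma [ALWZ21, FKNP21]. Fixing a few coordinates so that the rest behave randomly is a standard device [GLMWZ16, GSV18], and our Claim 6.1 combines it with a halving argument. Claim 6.3 is a higher-moment relative of the planting argument in [MNSZ22].

## 2 Technical Overview

**Why counting is not enough.** An $m$-bit string $y$ has room to name about $k=m/n$ random points. If its label depended only on the values of $f$ at those points, the lower bound would be easy. Reveal each value of $f$ with probability $\rho\approx(2\gamma)^{1/k}$. This determines a $2\gamma$ fraction of the labels, yet leaves error $\frac{1-\rho}2$ on $f$.

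Labels need not have this form. Let $y$ describe a polynomial $q$ of degree less than $k$ over $\mathbb F_{2^n}$, and give it the label $\bigvee_{i\le k}\bigwedge_{j\le k}f(q(\alpha_{ij}))$, for fixed distinct $\alpha_{ij}$. The label depends on $k^2$ values. Still, one can generate a positive example by interpolating a row through $k$ positive samples, and a negative one by placing a negative sample in each row. In general, a label can depend on all of $f$.

**Our approach.** In this example, the sample contains a *certificate* of size $k$ for the label. We show that this is always so. There are only about $2^m$ possible outputs, so a typical output is produced by about a $2^{-m}$ fraction of all samples. Any family of samples this large has a core of size at most about $m/n$ outside which it is spread out. The spread part has almost no effect on a random $f$, so the core nearly determines the label.

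**From codes to boosters.** A booster need not be certain of its labels. It can guess global properties of $f$, and it can choose an encoding after seeing its sample. We absorb both possibilities into a short advice string, given which most examples have certificates. The weak learner finds the advice by searching for a hypothesis that fits the submitted dataset. The search uses only the dataset and the values already revealed, so it gives away nothing more about $f$.

**Many calls.** Revealing exact values gives a bound of order $\gamma^{-1/k}$ on the number of calls. To reach $\gamma^{-2/k}$, we instead move the posterior mean of each $f(x)$ by a small random step. The expected label is then a polynomial of degree $k$ in a scaling parameter. Extrapolating this polynomial gives a weak hypothesis.

## 3 Preliminaries

**Notation.** Logarithms are base 2. Let $X=\{0,1\}^n$ and $N=2^n$, and let $Y$ be the set of strings of length at most $m$. An *example* is a pair $e=(y,b)\in Y\times\{\pm1\}$. There are fewer than $2^{m+2}$ examples. A *dataset* is a sequence of examples, and fractions of a dataset count multiplicity. The *correlation* of $\varphi:Y\to[-1,1]$ with a dataset or distribution is the average of $b\,\varphi(y)$. Accuracy $\frac12+\gamma$ corresponds to correlation $2\gamma$.

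A *restriction* is a partial function from $X$ to $\{\pm1\}$, viewed as a set of pairs. Two restrictions *conflict* if they disagree at some point. For $a\in[-1,1]^X$, let $\pi_a$ be the product distribution on $\{\pm1\}^X$ with means $a$. A point $x$ is *free* if $|a(x)|<1$, and $\pi_a$ is *tame* if $|a(x)|\le\frac12$ at all free points. A *$\rho$-random set* contains each element independently with probability $\rho$.

**Definition 3.1.** A *certificate system of width $r$* assigns to each example $e$ a family $\mathcal C_e$ of restrictions of size at most $r$, such that every member of $\mathcal C_{(y,+1)}$ conflicts with every member of $\mathcal C_{(y,-1)}$.

**Spread sets.** A random set $A$ is *$\lambda$-spread* if $\Pr[I\subseteq A]\le\lambda^{|I|}$ for all $I$. The set formed by $M$ independent uniform points of $X$ is $(M/N)$-spread. Conditioning a $\lambda$-spread set on an event of probability at least $1/v$ leaves it $v\lambda$-spread.

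**Fact 3.2.** *Let $A$ be $p$-spread, let $\mathcal E$ be an event of positive probability, and let $\lambda>p$. There is a set $J$ with $(\lambda/p)^{|J|}\le1/\Pr[\mathcal E]$ such that $\mathcal E\wedge\{J\subseteq A\}$ has positive probability and, conditioned on this event, $A\setminus J$ is $\lambda$-spread.*

*Proof.* Take a maximal $J$ with $\Pr[J\subseteq A\mid\mathcal E]\ge\lambda^{|J|}$. The left side is at most $p^{|J|}/\Pr[\mathcal E]$, which gives the size bound. Maximality gives spreadness. ∎

**Fact 3.3** (spread lemma [ALWZ21, FKNP21]). *There is a constant $c_1$ with the following property. If $A$ is $\lambda$-spread and always has size at most $\ell$, where $\ell\ge2$, then a $\min\{1,c_1\lambda\log\ell\}$-random set contains a set in the support of $A$ with probability at least $\frac12$.*

**Fact 3.4** (hypercontractivity [O'D14, Chapter 10]). *Under a tame distribution, every polynomial $F$ of degree at most $j$ satisfies $\|F\|_q\le(2\sqrt q)^j\|F\|_2$ for $q\ge2$.*

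**Codes.** A code is a map $\mathrm{Enc}:\{\pm1\}^X\to\{\pm1\}^Y$ together with a distribution $\mathcal D'$ on $Y$. We allow $\mathcal D'$ to depend on the message $f$. The code is *$\ell$-locally encodable* if some algorithm, given $\ell$ uniform examples of any $f$, outputs $(y,\mathrm{Enc}(f)(y))$ with $y\sim\mathcal D'$.

It is *$\varepsilon$-approximately $(\frac12-\gamma,L)$ list-decodable* if some randomized decoder maps each $h:Y\to\{\pm1\}$ to $L$ functions with the following guarantee. For each $f$ with $\Pr_{\mathcal D'}[h\ne\mathrm{Enc}(f)]<\frac12-\gamma$, with probability at least $\frac34$ one of the functions is $\varepsilon$-close to $f$. These are the notions of [PT26] for the uniform message distribution, with the efficiency requirements removed.

**Boosters.** A *closure rule* assigns to each $f:X\to\{\pm1\}$ a class $\mathrm{cl}(f)\ni f$ of Boolean functions of various input lengths. For a closure property, $\mathrm{cl}(f)$ is the smallest closed class containing $f$. The rule is *$d$-bounded* if each $\mathrm{cl}(f)$ has at most $2^d$ members of input length at most $m$. We extend these members to $Y$ by the value $+1$ and list them, with padding, as $\mathrm{Enc}_1(f),\dots,\mathrm{Enc}_{2^d}(f)$. Nothing is assumed about the maps $\mathrm{Enc}_j$.

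A *booster* is a randomized algorithm that knows the rule and receives $M$ uniform examples of $f$. It makes $T$ adaptive calls. In each, it submits a dataset of $s$ examples and receives the truth table of a hypothesis. It *learns to error $\varepsilon$* if it achieves that error with probability at least $\frac12$, for every $f$ and every distribution-free $\gamma$-weak learner for $\mathrm{cl}(f)$ that uses $s$ samples at these lengths. Lower bounds in this model also apply to boosters for uniform-distribution weak learners.

We write $R\subseteq X$ for the set of sample points and $Z=f|_R$.

## 4 Proof of Theorem 2

**Theorem 3** (formal statement of Theorem 2). *There is a constant $c$ such that the following holds. Let $k\ge1$ be an integer and let $\delta>0$ and $\varepsilon<\frac12$ satisfy $(1-2\varepsilon)^k\ge2\gamma+\delta$. If a code is $\ell$-locally encodable and $\varepsilon$-approximately $(\frac12-\gamma,L)$ list-decodable with $\ln(6L/\delta)\le\delta^2N/(8k^2)$, then*
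$$m\ge(k+1)\big(n-\log(c\,\ell kn)\big)-\log\tfrac1\delta .$$

To obtain Theorem 2, take $k=\lfloor k^\star-\frac1n\rfloor$ and $\delta=\gamma\varepsilon/n$. Then $k+1\ge\lceil k^\star-\frac1n\rceil$ and
$$(1-2\varepsilon)^k\ge2\gamma(1-2\varepsilon)^{-1/n}\ge2\gamma+4\delta.\tag{1}$$

*Proof.* Put $p=\ell/N$ and $\lambda=1/(2c_1(k+2)n)$. If the bound fails for a large enough $c$, then $2^{m+2}(p/\lambda)^{k+1}\le\delta/8$. We derive a contradiction, taking $f$ uniformly at random.

Let $\mathcal C_{(y,b)}$ consist of the restrictions $C$ of size at most $k$ for which a uniform $g\supseteq C$ has $\Pr[\mathrm{Enc}(g)(y)\ne b]\le2^{-k-2}$. This is a certificate system. Indeed, if two certificates for opposite labels did not conflict, then given their union each label would have probability at most $\frac14$.

Say that $Z$ *forces* $(y,b)$ if $\mathrm{Enc}(g)(y)=b$ for every $g\supseteq Z$. The encoder is correct on every message, so its sample always forces its output. We claim that for each $e$,
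$$\Pr[Z\text{ forces }e\text{ and contains no member of }\mathcal C_e]\le(p/\lambda)^{k+1}.\tag{2}$$

Suppose not, and apply Fact 3.2 to $Z$ and this event. We get a restriction $J$ with $|J|\le k$ such that $Z\setminus J$ is conditionally $\lambda$-spread. Apply Fact 3.3 to $k+2$ independent $(c_1\lambda n)$-random sets. It follows that a $\frac12$-random subset of $X\times\{\pm1\}$ contains one of the sets $Z\setminus J$ with probability at least $1-2^{-k-2}$.

The same holds for the graph of a uniform function. To see this, switch one point $x$ at a time, from including $(x,+1)$ and $(x,-1)$ independently to including exactly one of them. No restriction contains both. So, with the other points fixed, the probability either stays at $0$, $\frac12$ or $1$, or rises from $\frac34$ to $1$. Hence a uniform $g\supseteq J$ contains a restriction forcing $e$ with probability at least $1-2^{-k-2}$. Thus $J\in\mathcal C_e$, although $J$ lies in a sample with no certificate. This proves (2).

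By a union bound, the encoder's output has a certificate inside $Z$ except with probability $\delta/8$. Let $\rho=1-2\varepsilon-\frac\delta{2k}$, so that $\rho^k\ge2\gamma+\frac\delta2$. Let $V\subseteq X$ be an independent $\rho$-random set. Define $h(y)=b$ if $f|_V$ contains a member of $\mathcal C_{(y,b)}$, and let $h(y)$ be a fair coin if there is no such $b$.

A certificate inside $Z$ rules out all opposite certificates, and it lies in $f|_V$ with probability at least $\rho^k$. The expected correlation of $h$ with the encoder's output is therefore at least $\rho^k-\frac\delta4\ge2\gamma+\frac\delta4$. So the correlation exceeds $2\gamma$ with probability at least $\frac\delta4$. The decoder's list then contains a function $\varepsilon$-close to $f$ with overall probability at least $\frac{3\delta}{16}$.

However, the list depends on $f$ only through $f|_V$. The number of mistakes that any one entry makes outside $V$ is binomial with parameters $N$ and $\frac{1-\rho}2=\varepsilon+\frac\delta{4k}$. By Hoeffding's inequality, some entry is $\varepsilon$-close with probability at most $Le^{-\delta^2N/(8k^2)}\le\frac\delta6$. This is a contradiction. ∎

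## 5 Proof of Theorem 1

**Theorem 4** (formal statement of Theorem 1). *There is a constant $c$ such that the following holds. Let $k,d,T,M\ge1$ be integers, let $0<\delta\le\gamma$ with $2\gamma+\delta<1$, and suppose*
$$1\le m\le(k+1)\big(n-c\log(nkdTM/\delta)\big).\tag{3}$$
*Fix a $d$-bounded closure rule, a sample size $s\ge(nkdT/\delta)^c$, and a booster. There are an $f$ and a distribution-free $\gamma$-weak learner for $\mathrm{cl}(f)$, using $s$ samples at lengths up to $m$ and failing with probability at most $2^{-n}$, such that with probability at least $0.9$ the booster's error is at least*
$$\tfrac12(1-\rho)^T-2^{-n/5},\qquad\rho:=(2\gamma+\delta)^{1/k}.\tag{a}$$
*If $\delta=\gamma\le66^{-k}$, the same statement holds with the bound*
$$\tfrac14\cdot2^{-132^2\,T\gamma^{2/k}}-2^{-n/5}.\tag{b}$$

We first deduce Theorem 1. For part 1, choose $k$ and $\delta$ as in (1). Then $1-2\varepsilon-\rho\ge3\delta/k$, so for $T=1$ and large $n$ the bound (a) exceeds $\varepsilon$. Hence (3) must fail.

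For part 2, take $\delta=\gamma$ and $n$ large enough that $2^{-n/5}\le\varepsilon$. We show that for every $k$, condition (3) implies
$$T=\Omega\left(\frac{\log(1/\varepsilon)}{\log\big(1/(1-\gamma^{2/k})\big)}\right).\tag{4}$$
If $\gamma\le66^{-k}$, this follows from (b). Otherwise $z:=\gamma^{2/k}\ge66^{-2}$. Since $3\gamma\le\sqrt\gamma$, we have $1-\rho\ge1-z^{1/4}\ge\frac{1-z}4$. So $\log\frac1{1-\rho}=O(\log\frac1{1-z})$, and (4) follows from (a). For $k\le\log\frac1\gamma$, the bound (4) is $\Omega(\gamma^{-2/k}\log\frac1\varepsilon)$, as required.

In the rest of this section and the next, $\mathrm{poly}$ denotes a quantity bounded by a fixed polynomial in $n,k,d,T,\frac1\delta$. It never depends on $M$ or $s$. We choose $c$ last, so that (3) makes $M\cdot\mathrm{poly}\le N^{1/4}$. We also set
$$p=M/N,\qquad\beta=\delta/12,\qquad B=T+d+n.$$

### 5.1 The Weak Learner

We generate $f$ gradually. Starting from $a_0=0$, we obtain $a_1,\dots,a_T\in[-1,1]^X$ by updating each free point independently according to one of two rules.

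* **Erasure process**, for (a). With probability $\rho$, move to a uniform value in $\{\pm1\}$. Otherwise stay at $0$.
* **Walk process**, for (b). Let $\sigma\le\frac12$ be the least power of two that is at least $33\gamma^{1/k}$. Draw a uniform sign $\xi(x)$ and add $\sigma\xi(x)$. If the result is $\pm\frac12$, move on at once to $\pm1$ (with the same sign) or to $0$, with equal probability.

Finally, draw $f\sim\pi_{a_T}$. Let $K_t$ record all random choices in the first $t$ steps. Both processes are martingales with independent coordinates. So, given $K_t$, the function $f$ has the tame distribution $\pi_{a_t}$.

A dataset is *valid* if it agrees with some $\mathrm{Enc}_j(f)$. A hypothesis *fits* a dataset if their correlation is at least $2\gamma+\frac\delta2$. The next lemma says that one step of the process is enough to answer one call.

**Lemma 5.1.** *For each $t$ there is a list $\mathcal H_t$ of $2^{\mathrm{poly}}$ Boolean hypotheses, determined by $K_t$, with the following property. Let $\Delta$ be a dataset determined by $f$, $K_{t-1}$ and the sample. Suppose it is always one of at most $2^T$ candidates determined by $K_{t-1}$ and the labeled sample alone. Then*
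$$\Pr[\Delta\text{ is valid and no member of }\mathcal H_t\text{ fits it}]\le\frac1{20T}.$$

*Proof of Theorem 4, given Lemma 5.1.* On an invalid dataset, the weak learner returns the constant $+1$. On a valid one, it returns the first hypothesis that fits in the list
$$\mathcal H_1,\dots,\mathcal H_T,\ \mathrm{Enc}_1(f),\dots,\mathrm{Enc}_{2^d}(f).$$
Such a hypothesis exists, and the list has $2^{\mathrm{poly}}$ entries. By Hoeffding's inequality and a union bound, this is a $\gamma$-weak learner with failure probability at most $2^{-n}$, for every outcome of $(f,K_T)$. At lengths above $m$ we use any consistent learner.

Fix the booster's coins. Consider a modified run in which call $t$ searches only $\mathcal H_1,\dots,\mathcal H_t$, returning $+1$ if nothing fits. Its $t$-th dataset is determined by $K_{t-1}$, the labeled sample, and the bits recording which earlier datasets were valid. Lemma 5.1 therefore applies to every call, and the two runs coincide with probability at least $0.95$.

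The output of the modified run is likewise one of at most $2^T$ functions determined by $K_T$ and the labeled sample. Given these data, each of the functions errs independently at the points $x\notin R$, with probability at least $\frac12(1-|a_T(x)|)$. Apply Hoeffding's inequality to these errors, and again to the average of $|a_T(x)|$. Except with probability $(2^T+1)e^{-2\sqrt N}$, the error is at least
$$e_T-2N^{-1/4}-p\ \ge\ e_T-2^{-n/5},\qquad e_T:=\tfrac12\,\mathbb E\big[1-|a_T(x)|\big].$$

For the erasure process, $e_T=\frac12(1-\rho)^T$. For the walk process, consider the walk that always returns to $0$ from $\pm\frac12$, and let $S_t$ count these returns. Its squared position plus $\frac14S_t-\sigma^2t$ is a martingale, so $\mathbb ES_T\le4\sigma^2T$. By Jensen's inequality, a point of the actual process remains free with probability $\mathbb E\,2^{-S_T}\ge2^{-4\sigma^2T}$. Thus $e_T\ge\frac14 2^{-4\sigma^2T}$, where $\sigma\le66\gamma^{1/k}$.

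Averaging over $(f,K_T)$ gives a fixed target and weak learner. ∎

### 5.2 Proof of Lemma 5.1

Call $\Delta$ *plausible* for $\pi$ if, for some $j$,
$$\Pr_{g\sim\pi}[\mathrm{Enc}_j(g)\text{ agrees with }\Delta\mid g\supseteq Z]\ge2^{-B}.$$
Let $t'\in\{t-1,t\}$. Given $K_{t'}$ and the labeled sample, the candidates are fixed and $f$ is distributed as $\pi_{a_{t'}}$ conditioned on $Z$. A union bound over candidates and encodings gives
$$\Pr[\Delta\text{ is valid but not plausible for }\pi_{a_{t'}}]\le2^{T+d-B}=2^{-n}.\tag{5}$$

The following lemma, proved in Section 6, supplies certificates for plausible datasets.

**Lemma 5.2.** *Let $w,r\ge1$ be integers with $w,2^r\le\mathrm{poly}$. Each tame $\pi$ has a list $\mathcal S(\pi)$ of $2^{\mathrm{poly}}$ certificate systems of width $r$, using only its free points, such that the following holds. Fix $f$ and tame $\pi_1,\dots,\pi_w$ whose supports contain $f$. With probability at least $1-2^{-n}$ over $R$, every dataset $\Delta$ that is plausible for all the $\pi_i$ admits systems $\mathcal C^i\in\mathcal S(\pi_i)$ and sets $J_e\subseteq R$ of size at most $k$ such that, for each $i$, all but a $\beta$ fraction of the examples $e\in\Delta$ satisfy:*

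$(\ast)$ *if at most $r$ points of $J_e$ are free for $\pi_i$, then the restriction of $f$ to those points belongs to $\mathcal C^i_e$.*

For both processes we construct $2^{\mathrm{poly}}$ functions $\varphi:Y\to[-1,1]$ from $K_t$, and show that one of them has correlation at least $2\gamma+\delta-5\beta$ with $\Delta$. This suffices. For $\theta$ uniform in an evenly spaced grid of $O(1/\beta)$ points of $[-1,1]$, the mean of $\mathrm{sign}(\varphi(y)-\theta)$ is within $\beta$ of $\varphi(y)$. So one of these roundings fits $\Delta$, and we put all of them in $\mathcal H_t$.

#### 5.2.1 The erasure process

Set $\tau=\beta^2/(240T)$, $r=\lceil\log\frac1{\delta\tau}\rceil$ and $w=\Theta(kn/\tau^2)$. We include one function $\varphi$ for each $\mathcal C\in\mathcal S(\pi_{a_t})$ and each restriction $\omega$ of size at most $k^2/\tau$. It has $\varphi(y)=b$ if $\omega$ contains a member of $\mathcal C_{(y,b)}$, and $\varphi(y)=0$ if there is no such $b$.

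Given $f$ and $K_{t-1}$, step $t$ reveals $f$ on a $\rho$-random set that is independent of the sample and of $\Delta$. Perform this step $w$ times independently, obtaining sets $V_1,\dots,V_w$ and distributions $\pi_1,\dots,\pi_w$. The probability in Lemma 5.1 is the expected fraction of copies $i$ that fail.

If $|I|\le k$, then $\mathbb E\,2^{|I\setminus V_i|}\le(2-\rho)^k\le\rho^{-k}\le1/\delta$, so $\Pr[|I\setminus V_i|>r]\le\tau$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ both of the following hold:

1. For every $I\subseteq X$ with $|I|\le2k$, the fraction of $i$ with $I\subseteq V_i$ is within $\tau$ of $\rho^{|I|}$.
2. For every $I\subseteq X$ with $|I|\le k$, the fraction of $i$ with $|I\setminus V_i|>r$ is at most $2\tau$.

Assume these properties and the conclusion of Lemma 5.2, and assume that the event in (5) occurs for no copy. This excludes probability at most $(w+2)2^{-n}\le\frac1{40T}$. Suppose $\Delta$ is valid, and take $\mathcal C^i$ and $J_e$ from the lemma.

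Let $H$ be the set of points lying in $J_e$ for more than a $\tau/k$ fraction of $e\in\Delta$. Then $|H|\le k^2/\tau$. Put $I_e=J_e\setminus H$. For two independent examples of $\Delta$, these sets intersect with probability at most $\tau$.

Let $F_i$ be the fraction of $e\in\Delta$ with $I_e\subseteq V_i$, and let $\bar F=\mathbb E_e\,\rho^{|I_e|}\ge\rho^k$. Property 1 gives $\mathbb E_iF_i\ge\bar F-\tau$ and $\mathbb E_iF_i^2\le\bar F^2+2\tau$. Hence $\mathbb E_i(F_i-\bar F)^2\le4\tau$. Now use Markov's inequality on this bound and on property 2. All but a $4\tau/\beta^2+2\tau/\beta\le\frac1{40T}$ fraction of $i$ satisfy
$$F_i\ge\rho^k-\beta\qquad\text{and}\qquad\Pr_{e\in\Delta}\big[|J_e\setminus V_i|>r\big]\le\beta.$$

Fix such an $i$, and take the $\varphi$ given by $\mathcal C^i$ and $\omega=f|_H$. By $(\ast)$, for all but a $2\beta$ fraction of examples $e=(y,b)$, the restriction of $f$ to $J_e\setminus V_i$ contains a member of $\mathcal C^i_e$. For these examples $f$ contains no opposite certificate, so $b\,\varphi(y)\ge0$. If also $I_e\subseteq V_i$, the certificate lies in $\omega$, and $b\,\varphi(y)=1$. The correlation is therefore at least $F_i-4\beta\ge2\gamma+\delta-5\beta$. ∎

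#### 5.2.2 The walk process

Here $\delta=\gamma$ and $2^k\le1/\delta$, so we may use Lemma 5.2 with $w=1$ and $r=k$. Fix $K_{t-1}$, and write $a=a_{t-1}$ and $\pi=\pi_a$. We first replace certificates by juntas, using the standard bound on relevant variables through total influence.

**Claim 5.3.** *For each certificate system of width $k$ and each $y$, there are a set $U_y$ of at most $u:=k4^k$ points used by the system and a function $G_y:\{\pm1\}^{U_y}\to\{\pm1\}$ with the following property. For each $b$, we have $G_y=b$ on every input that agrees on $U_y$ with a member of $\mathcal C_{(y,b)}$.*

*Proof.* Choose a minimal $U_y$ within which all pairs of opposite certificates conflict. Let $G_y$ be the DNF whose terms are the positive certificates cut down to $U_y$. It has the stated property. By minimality, each $x\in U_y$ is the only conflict within $U_y$ of some pair. So $x$ has influence at least $2^{-(2k-2)}$ under the uniform distribution. A DNF of width $k$ has total influence at most $2k$, which bounds $|U_y|$. ∎

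**Few sample points in each junta.** Let $|\mathcal S(\pi)|\le2^D$, with $D\le\mathrm{poly}$ an integer. For a given system, call a set of $k+1$ points a *cluster* if it lies in some $U_y$. By (3), the probability that $R$ contains $D+n$ disjoint clusters of some system is at most
$$2^D\big(2^{m+1}(up)^{k+1}\big)^{D+n}\le2^{-n}.$$
Condition on a labeled sample for which this does not happen. For each system, let $H_1$ be the union of a maximal family of disjoint clusters in $R$. Then $|H_1|\le\mathrm{poly}$, and every $U_y$ contains at most $k$ points of $R\setminus H_1$.

Say that a system *covers* a dataset if all but a $\beta$ fraction of its examples have a certificate inside $Z$. Fix a candidate dataset that is covered by some system in $\mathcal S(\pi)$, and take the first such system. Let $\tau=\beta^2/(2u(T+n))$, and let $H_2$ be the set of points lying in $U_y$ for more than a $\tau$ fraction of the examples. Then $|H_2|\le u/\tau$.

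Put $H=H_1\cup H_2$. Let the restriction $\omega$ equal $f$ on $H\cap R$ and $+1$ on $H\setminus R$. All these choices depend only on $K_{t-1}$ and the labeled sample.

**The hypothesis.** Under our conditioning, the signs $\xi(x)$ of step $t$ are independent. They have mean $0$ outside $R$. For a free $x\in R$, Bayes' rule gives
$$\mathbb E\,\xi(x)=\frac{\sigma f(x)}{1+a(x)f(x)}=\frac{\sigma\,(f(x)-a(x))}{1-a(x)^2}.$$
For real $z$, define $\zeta_z=\omega$ on $H$, and at the other free points
$$\zeta_z(x)=a(x)+z\,(1-a(x)^2)\,\xi(x)/\sigma.$$
For $0\le z\le\sigma/2$, all these values lie in $[-1,1]$.

Extend $G_y$ multilinearly, and let $P_y(z)=\mathbb E\,G_y(\zeta_z)=G_y(\mathbb E\,\zeta_z)$. Only the coordinates of $\mathbb E\,\zeta_z$ in $R\setminus H$ vary with $z$, so $P_y$ has degree at most $k$. The vector $\mathbb E\,\zeta_1$ has entries in $[-1,1]$ and agrees with $f$ on $R$. Hence $|P_y(1)|\le1$, and $P_y(1)=b$ whenever $Z$ contains a certificate for $(y,b)$.

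Lagrange interpolation at the nodes $z_j=j\sigma/(2k)$, for $0\le j\le k$, gives $P_y(1)=\sum_j\alpha_jP_y(z_j)$, where
$$\sum_j|\alpha_j|\le\sum_j\frac{(2k/\sigma)^k}{j!\,(k-j)!}\le\left(\frac{4e}\sigma\right)^k\le\left(\frac{11}\sigma\right)^k.$$
So the function
$$\varphi(y):=(\sigma/11)^k\sum_j\alpha_j\,G_y(\zeta_{z_j})$$
takes values in $[-1,1]$. It is determined by $K_t$, the system and $\omega$. We include one such function for every system in $\mathcal S(\pi)$ and every restriction $\omega$ within the size bound above. Since $(\sigma/11)^k\ge3\gamma$, the expected correlation of $\varphi$ with the candidate is at least $3\gamma-2\beta$.

**Concentration.** Changing one sign $\xi(x)$ changes the correlation by at most $2\tau$, and these bounds on the individual changes can be taken to sum to at most $2u$. By McDiarmid's inequality, the correlation falls below $3\gamma-3\beta$ with probability at most $e^{-\beta^2/(2u\tau)}\le2^{-T-n}$. So, except with probability $2^{-n}$, every covered candidate has a suitable $\varphi$.

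By (5) and Lemma 5.2, $\Delta$ is valid but not covered with probability at most $2\cdot2^{-n}$. The total failure probability is at most $4\cdot2^{-n}\le\frac1{20T}$. ∎

## 6 Short Certificates for Arbitrary Encodings

It remains to prove Lemma 5.2. We begin by defining the advice described in Section 2.

A *context* $\Gamma=(\pi,\mathrm{Enc},\Delta_0,Q)$ consists of a tame distribution, one of the $2^d$ encodings, a dataset, and a restriction on free points. A restriction $C$ is *admissible* if it has positive probability under $\pi$ and its domain is disjoint from that of $Q$. For such $C$, define
$$\mu_e(C)=\Pr_{g\sim\pi}\big[\mathrm{Enc}(g)\text{ agrees with }\Delta_0\text{ and with }e\ \big|\ g\supseteq Q\cup C\big].$$
An *extension* of $C$ assigns values to at most $r$ further free points outside the domain of $Q$.

An admissible $C$ *favors* $(y,b)$ if $\mu_{(y,b)}>\mu_{(y,-b)}$ at every extension of $C$. It *strongly favors* $(y,b)$ if at every extension
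$$\mu_{(y,b)}\ge\max\{4\mu_{(y,-b)},\,2^{-B-1}\}.$$

The proof has two steps. The first finds a short context in which the whole sample predicts most labels.

**Claim 6.1.** *If $\Delta$ is plausible for $\pi$, there is a context with distribution $\pi$ and $|\Delta_0|,|Q|\le\mathrm{poly}$ in which $Z$ strongly favors all but a $\beta$ fraction of $\Delta$.*

The second shrinks the sample to a shared part and $k$ further points per example.

**Claim 6.2.** *Fix $f$, an integer $D\ge1$, and contexts $\Gamma_1,\dots,\Gamma_w$ whose distributions have $f$ in their supports. With probability at least $1-2^{-D}$ over $R$, there is a set $P\subseteq R$ of size at most $D$ with the following property. Every example $e$ has a set $J_e\subseteq R\setminus P$ of size at most $k$ such that, for all $i$, if $f|_R$ strongly favors $e$ in $\Gamma_i$, then $f|_{P\cup J_e}$ favors $e$ in $\Gamma_i$.*

*Proof of Lemma 5.2.* Given $\pi_1,\dots,\pi_w$, there are $2^{\mathrm{poly}}$ tuples of contexts of the size allowed by Claim 6.1. Choose $D\le\mathrm{poly}$ so that, with probability at least $1-2^{-n}$, Claim 6.2 holds for all of them.

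The list $\mathcal S(\pi)$ has one system for each such context with distribution $\pi$ and each admissible restriction $C_0$ of size at most $D$. Its family $\mathcal C_e$ consists of the restrictions $C$ on at most $r$ free points, outside the domains of $C_0$ and $Q$, such that $C_0\cup C$ favors $e$. Suppose opposite certificates $C$ and $C'$ did not conflict. Then $C_0\cup C\cup C'$ would be an extension of both $C_0\cup C$ and $C_0\cup C'$, and would satisfy two opposite strict inequalities. So this is a certificate system.

Given $\Delta$, take the contexts from Claim 6.1, the sets $P$ and $J_e$ from Claim 6.2, and $C_0=f|_P$. Conditioning on the value at a point that is not free has no effect, so $(\ast)$ follows. ∎

### 6.1 Proof of Claim 6.1

Fix an encoding that witnesses plausibility, and let $\theta=4^{-r}/(5(r+2))$. For $\Delta_0\subseteq\Delta$ and a restriction $Q$ on free points outside $R$, put
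$$v(\Delta_0,Q)=\Pr_{g\sim\pi}[\mathrm{Enc}(g)\text{ agrees with }\Delta_0\mid g\supseteq Z\cup Q],\qquad\Phi(\Delta_0)=\max_Q\,e^{-\theta|Q|}v(\Delta_0,Q).$$
Taking $Q=\emptyset$ shows that $\Phi(\Delta_0)\ge2^{-B}$ for every $\Delta_0$.

Call $Q$ *nearly optimal* if $e^{-\theta|Q|}v(\Delta_0,Q)\ge e^{-\theta}\Phi(\Delta_0)$. Such a $Q$ has size at most $1+B/\theta$, so there are $2^{\mathrm{poly}}$ of them. An example *surprises* $Q$ if adding it to $\Delta_0$ multiplies $v(\Delta_0,Q)$ by less than $e^{-\theta}$.

Start with $\Delta_0$ empty. Suppose every nearly optimal $Q$ is surprised by more than a $\beta$ fraction of $\Delta$. Random sampling then gives $\mathrm{poly}$ examples of $\Delta$ that include a surprise for each of them. Adding these to $\Delta_0$ multiplies $\Phi$ by at most $e^{-\theta}$, so this can happen at most $B/\theta$ times. We end with $|\Delta_0|\le\mathrm{poly}$ and a nearly optimal $Q$ that is surprised by at most a $\beta$ fraction of $\Delta$. These define the context.

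Let $(y,b)$ be an example that does not surprise $Q$, and let $\bar v=e^{\theta(r+1)}v(\Delta_0,Q)\ge2^{-B}$. Fix at most $r$ free points outside $R$ and the domain of $Q$, and let $C$ range over the assignments to them. Near optimality gives
$$\mu_{(y,b)}(Z\cup C)+\mu_{(y,-b)}(Z\cup C)=v(\Delta_0,Q\cup C)\le e^{\theta(|Q|+r)}\Phi(\Delta_0)\le\bar v.$$
The average of $\mu_{(y,b)}(Z\cup C)$ under $\pi$ is at least $e^{-\theta}v(\Delta_0,Q)\ge(1-\theta(r+2))\bar v$. By tameness, each $C$ has probability at least $4^{-r}$. Hence for every $C$,
$$\bar v-\mu_{(y,b)}(Z\cup C)\le4^r\theta(r+2)\bar v=\bar v/5.$$
So $\mu_{(y,b)}\ge\frac45\bar v$ and $\mu_{(y,-b)}\le\frac15\bar v$ at every extension of $Z$. ∎

### 6.2 Proof of Claim 6.2

We need the fact that planting a spread restriction barely changes probabilities, even exponentially small ones. We prove it at the end of the section.

**Claim 6.3.** *Let $\pi$ be tame, and let $C$ be a random restriction on at most $M$ free points whose domain is $\lambda_0$-spread, where $\lambda_0=1/(10^4BM)$. Let $\psi_+,\psi_-:\{\pm1\}^X\to[0,1]$. Suppose every outcome of $C$ satisfies*
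$$\mathbb E_\pi[\psi_+\mid g\supseteq C]\ge\max\{4\,\mathbb E_\pi[\psi_-\mid g\supseteq C],\,2^{-B-1}\}.$$
*Then $\mathbb E_\pi\psi_+>\mathbb E_\pi\psi_-$.*

*Proof of Claim 6.2.* Let $\lambda=\lambda_0/(2wr)$. Condition (3) ensures that
$$(\lambda/2p)^{k+1}>2^{m+2}.\tag{6}$$
Suppose the claim fails with probability greater than $2^{-D}$, and condition on failure. Fact 3.2 gives a set $P$ of size at most $D$ such that, after we also condition on $P\subseteq R$, the set $R\setminus P$ is $2p$-spread.

Every remaining $R$ has an example for which no set $J_e$ works with this $P$. One example $e=(y,b)$ accounts for conditional probability at least $2^{-m-2}$. Apply Fact 3.2 to $R\setminus P$ and this event, and condition accordingly. By (6), we obtain a fixed $J\subseteq R\setminus P$ of size at most $k$ such that $R':=R\setminus(P\cup J)$ is $\lambda$-spread.

This $J$ does not work for any remaining $R$. So there is an index $i$ such that $f|_{P\cup J}$ does not favor $e$ in $\Gamma_i$, while $f|_R$ strongly favors $e$ in $\Gamma_i$ with conditional probability at least $1/w$. The latter implies that $f|_{P\cup J}$ is admissible. It therefore has a fixed extension $C^\ast=f|_{P\cup J}\cup C'$ with
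$$\mu_{(y,b)}(C^\ast)\le\mu_{(y,-b)}(C^\ast).\tag{7}$$

The set $R'$ meets the domain of $C'$ with probability at most $r\lambda\le\frac1{2w}$. Condition on its not doing so, and on $f|_R$ strongly favoring $e$ in $\Gamma_i$. This event has probability at least $\frac1{2w}$, so $R'$ is now $\lambda_0$-spread.

Apply Claim 6.3 to the distribution of $\Gamma_i$ conditioned on $Q\cup C^\ast$. The planted restriction is $f$ on the free points of $R'$. The functions $\psi_\pm$ indicate that $\mathrm{Enc}(g)$ agrees with $\Delta_0$ and with $(y,\pm b)$. The hypothesis holds because $f|_R\cup C'$ is always an extension of $f|_R$. The conclusion contradicts (7). ∎

*Proof of Claim 6.3.* Draw $C$, and then draw $g$ from $\pi$ conditioned on $g\supseteq C$. Let $\Psi$ be the density of $g$ relative to $\pi$. Expand $\Psi$ in the orthonormal product basis of $\pi$, whose one-variable factors are bounded by $\sqrt3$. A basis function indexed by $I$ has conditional mean zero unless $I\subseteq\mathrm{dom}\,C$. Thus $|\widehat\Psi(I)|\le3^{|I|/2}\Pr[I\subseteq\mathrm{dom}\,C]$, and
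$$\sum_{|I|=j}\widehat\Psi(I)^2\le(3\lambda_0)^j\sum_{|I|=j}\Pr[I\subseteq\mathrm{dom}\,C]\le(3\lambda_0M)^j.$$
With $q=2B+3\le5B$, Fact 3.4 gives
$$\|\Psi-1\|_q\le\sum_{j\ge1}(12q\lambda_0M)^{j/2}\le\sum_{j\ge1}11^{-j}=\tfrac1{10}.$$

Let $\nu=\max\{\mathbb E_\pi\psi_+,\mathbb E_\pi\psi_-\}$. By Hölder's inequality,
$$\big|\mathbb E_\pi[\psi_\pm\Psi]-\mathbb E_\pi\psi_\pm\big|\le\tfrac1{10}\,\nu^{1-1/q}.\tag{8}$$
In particular $2^{-B-1}\le\mathbb E_\pi[\psi_+\Psi]\le1.1\sqrt\nu$, so $\nu\ge2^{-q}$. The right side of (8) is therefore at most $\nu/5$. If $\mathbb E_\pi\psi_-=\nu$, then $\mathbb E_\pi[\psi_-\Psi]\ge\frac45\nu$ and $\mathbb E_\pi[\psi_+\Psi]\le\frac65\nu$. This contradicts $\mathbb E_\pi[\psi_+\Psi]\ge4\,\mathbb E_\pi[\psi_-\Psi]$. ∎

## 7 Matching Constructions

### 7.1 The XOR Code

The analysis in [PT26] loses a constant factor in the input length. Levin's proof of the XOR lemma [Lev87, GNW11] does not. We include that argument, with labeled examples in place of nonuniform advice, to confirm that our bounds are tight.

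**Proposition 7.1.** *Suppose $\varepsilon<\frac12$ and $(1-2\varepsilon)^k\le2\gamma-2\delta$. Given $h:X^k\to\{\pm1\}$ with correlation at least $2\gamma$ with $\prod_if(x_i)$ under $\mathcal D^k$, and $(k/\delta)^{O(1)}$ examples of $f$ from $\mathcal D$, one can efficiently find a hypothesis with error below $\varepsilon$, with probability at least $0.9$.*

*Proof.* Let $\rho=1-2\varepsilon+\delta/k$. The assumption gives $\delta/k\le\varepsilon$, so $\rho\le1$ and $\rho^k\le2\gamma-\delta$. Put $\eta=\delta/(k+1)$ and
$$\theta_j=\rho^{k-j}+(k+1-j)\eta,\qquad h_j(x_1,\dots,x_j)=\mathop{\mathbb E}_{x_{j+1},\dots,x_k}\Big[h(x_1,\dots,x_k)\prod_{i>j}f(x_i)\Big].$$
We maintain a prefix $z\in X^j$ with $|h_j(z)|\ge\theta_j$. The empty prefix qualifies, and no prefix of length $k$ does.

Given $z$, use fresh labeled tuples to form an empirical estimate $\psi(x)\in[-1,1]$ of $h_{j+1}(z,x)$, and evaluate it at fresh test points. With high probability it is accurate to $\eta/4$ on average and at every test point. Let $\Theta=\theta_{j+1}+\eta/4$. If a test point has $|\psi(x)|>\Theta$, append it to $z$.

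Otherwise, with high probability, $|\psi|\le\Theta$ outside a set of measure $\eta/4$. Clip $\psi$ to $[-\Theta,\Theta]$ and divide by $\Theta$. Since $h_j(z)=\mathbb E_x[f(x)h_{j+1}(z,x)]$, the result has correlation with $f$ of absolute value at least $(\theta_j-\eta/2)/\Theta\ge\rho$. Choosing a sign and a rounding threshold on fresh examples loses less than $\delta/k$. ∎

With $k=\lceil k^\star+\frac1n\rceil$ and $\delta=\gamma\varepsilon/n$, this is a one-call booster matching part 1 of Theorem 1. Trying all labelings of its examples gives a list decoder with $\log L=(k/\delta)^{O(1)}$, matching Theorem 2.

For part 2, apply the proposition with $\gamma^{1/k}$ in place of $1-2\varepsilon$ and with $\delta=\gamma/2$. Run AdaBoost with the resulting learner on a sample of polynomial size, repeating calls that fail. After $T$ rounds the training error is at most $(1-\gamma^{2/k})^{T/2}$ [FS97], and generalization follows by sample compression [SF12, Chapter 4]. So (4) is tight for every $k$, up to a constant factor and rounding.

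### 7.2 Shorter Codes from Exponentially Many Examples

**Proposition 7.2.** *Let $\gamma\le\frac1{16}$ and $k=\lceil4k^\star\rceil$, and let $r$ be an integer with $2\log(4k/\gamma^2)\le r\le n$. There is a code with $m=2n+kr$ that is $\lceil k2^{n-r}/\gamma\rceil$-locally encodable and $\varepsilon$-approximately $(\frac12-\gamma,4/\gamma^2)$ list-decodable, by an inefficient decoder.*

In terms of $\ell$, this code has $m=O\big(n+k^\star(n-\log\ell+\log\frac{k^\star}\gamma)\big)$.

*Proof.* Identify $X$ with $\mathbb F_{2^n}$, and fix a set $U\ni0$ of size $2^r$. A position is a tuple $(a,b,u_1,\dots,u_k)$ with $a\ne0$ and $u_i\in U$. Its symbol is $\prod_if(au_i+b)$.

The encoder draws $(a,b)$ and uses the first $k$ examples that fall in $aU+b$, which gives a uniform position. By Markov's inequality there are too few such examples with probability at most $\gamma$. In that case it outputs the position $(1,x_1,0,\dots,0)$. Correlation above $2\gamma$ under the encoder's distribution thus implies correlation at least $\gamma$ under the uniform one.

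Suppose $|\mathbb E[ff']|\le1-2\varepsilon$. The mean of $ff'$ on a random set $aU+b$ has variance at most $2^{-r}$. So the codewords of $f$ and $f'$ have correlation at most $(1-2\varepsilon)^k+k2^{-r/2}\le\gamma^2/2$.

Take a maximal family of $t$ messages that pairwise satisfy this condition and whose codewords have correlation at least $\gamma$ with $h$. Cauchy–Schwarz gives $t^2\gamma^2\le t+t^2\gamma^2/2$, so $t\le2/\gamma^2$. By maximality, these messages and their negations form the required list. ∎
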